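\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathcal K}
\newcommand{\lin}{\lambda_{\rm lin}}
\newcommand{\lqv}{\lambda_{\rm QV}}
\newcommand{\lfb}{\lambda_{\rm FB}}
\newcommand{\Vm}{V_{\rm mon}}

\begin{document}
\title{\textbf{The Cost of Monotone Pay\\ in Dynamic Risk Management}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
We consider the portfolio delegation model of Cvitani\'c, Possama\"i and Touzi in weak formulation, with CARA utilities, constant risk premia, a quadratic cost, and only the output contractible. Its optimal contract generally uses the quadratic variation of the output, and so may pay less for a uniformly better track record. We bound the value of all contracts that never do this, that is, of all nondecreasing Borel functionals of the output path. If quadratic variation improves on monotone linear contracts, then it improves on all monotone contracts by an amount that grows linearly with the horizon. If the risk premia are small relative to the initial risk exposure, no monotone contract beats the best linear one by more than a constant, whatever the horizon. With one asset, a nonnegative premium and a positive exposure, this is true whenever the optimal contract penalizes variance. With zero initial exposure, nonzero premium and equal cost intensities, quadratic variation attains the first best, while the share attained by monotone contracts is of exact order $R_A^{-1/2}$ as the agent's risk aversion $R_A$ grows. In the other direction, we give a condition under which a high-water mark beats monotone linear contracts at a linear rate.

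\section{Introduction}

Many forms of managerial pay share a simple property: a track record that is higher at every date never earns less. This is true of shares, of call options, of fees on average assets, and of fees on the high-water mark. We call such contracts \emph{monotone}. There is a good reason to use them. A manager can often postpone the recognition of gains, and a monotone contract gives him no incentive to do so.

Cvitani\'c, Possama\"i and Touzi (2017), henceforth CPT, study an agent who chooses the exposures of an output $X$ to several risks. With CARA utilities, their optimal contract is linear in $X_T$ and in the quadratic variation $\langle X\rangle_T$. It is not monotone unless the second coefficient vanishes. They show numerically, in their Figure 2, that the principal can lose much by using a contract linear in $X_T$ alone. This leaves open whether quadratic variation is really needed. Any curved payoff also changes the agent's appetite for risk, and one might hope to recover most of the loss with a well chosen path-dependent option.

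We show that this cannot be done with monotone payoffs. We work in the quadratic cost model of CPT, with any number of assets and no contractible factor besides the output, and we use the weak formulation. Throughout, a \emph{linear} contract is $zX_T+\text{const}$ with $z\ge0$. Let $\lin T$, $\Vm(T)$ and $\lqv T$ be the principal's optimal certainty equivalents over linear, monotone and CPT contracts, for the horizon $T$. Our results are the following.
\begin{itemize}
\item If $\lin<\lqv$, then $\Vm(T)\le(\lqv-\delta)T+C$ for some $\delta>0$ (Theorem \ref{th:gap}).
\item If the risk premia are small relative to the initial exposure, then $\lin<\lqv$ but
$$\lin T\le \Vm(T)\le\lin T+C.$$
Thus, in the long run, monotone contracts recover none of the loss. With one asset, a nonnegative premium and a positive exposure, this holds on the whole range where the optimal contract penalizes variance (Theorem \ref{th:lin}).
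\item With zero initial exposure, nonzero premium and equal cost intensities, CPT contracts attain the first best. Monotone contracts attain a share of it of exact order $R_A^{-1/2}$ as $R_A\to\infty$, as linear contracts already do (Theorem \ref{th:ratio}).
\item Linear contracts are not always the best monotone ones. With zero initial exposure, nonzero premium and cost intensities above an explicit threshold, a high-water mark contract earns at least $(\lin+\delta)T$ for some $\delta>0$ (Theorem \ref{th:hwm}).
\end{itemize}

The upper bounds assume no continuity of the contract. They rest on one structural fact, Proposition \ref{prop:structure}. In CPT, the sensitivity of pay to the output and its sensitivity to quadratic variation are independent instruments. Under a monotone contract, the second determines the volatility of the first, and the first is a nonnegative supermartingale under the agent's risk-adjusted measure. Bounding the principal's value then reduces to a differential inequality in one variable.

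\vspace{0.5em}
\noindent{\bf Literature review.}
Linear contracts are optimal in the drift control model of Holmstr\"om and Milgrom (1987), and in the model of Sung (1995), where volatility is controlled but the output is seen only at the end. Hubert (2023) stresses that linearity fails once the quadratic variation is observed. Later work on the CPT family asks whether a \emph{larger} class does better. See Cvitani\'c, Possama\"i and Touzi (2018), the duality condition of Chiusolo and Hubert (2024), and the forcing contracts of Chiusolo, Hubert, Possama\"i and Touzi (2026). The contracts in these papers use quadratic variation freely. We know of no earlier result that separates their value from that of all monotone path-dependent contracts.

Monotonicity as a constraint on contracts goes back at least to Innes (1990). In other models, Hellwig and Schmidt (2002) and Barron, Georgiadis and Swinkels (2020) obtain approximate or exact linearity from the agent's ability to destroy or to game the output. Our supermartingale condition is a relative of the Euler inequality for hidden savings, see Di Tella and Sannikov (2021), and of the no-manipulation constraints in Edmans, Gabaix, Sadzik and Sannikov (2012). Panageas and Westerfield (2009) study risk taking under a given high-water mark contract. On the technical side, we borrow the penalization method for constrained backward SDEs from Cvitani\'c, Karatzas and Soner (1998) and Peng (1999).

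\vspace{0.5em}
Section 2 explains the mechanism with one asset, and Section 3 sets up the model. Section 4 contains the upper bounds, and Section 5 the high-water mark contract. Section 6 concludes. The two longest proofs are in the Appendix.

\section{Example: one risky asset}

Let $dX_t=v_t(b\,dt+dB_t)$, where the agent chooses $v$ at the running cost $\frac12\beta(v-\alpha)^2$. Take $\beta>0$, a premium $b\ge0$ and an initial exposure $\alpha>0$. The agent and the principal have absolute risk aversions $R_A,R_P>0$. Here and below,
$$R:=R_A+R_P,\qquad \rho:=\frac{R_P}{R},\qquad \bar R:=\rho R_A=(1-\rho)R_P.$$

\subsection{First best with quadratic variation}

The first best gives the agent the share $\rho$ of the output and prescribes $v^{FB}=(\alpha\beta+b)/(\beta+\bar R)$. For $\gamma<\beta$, the CPT contract
$$\xi=\text{const}+zX_T+\tfrac12Y\langle X\rangle_T,\qquad Y:=\gamma+R_Az^2,$$
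induces the position $(\alpha\beta+zb)/(\beta-\gamma)$. Hence the first best is attained by $z=\rho$ and a suitable $\gamma<\beta$. Since $\beta(v^{FB}-\alpha)=b-\bar Rv^{FB}$, the corresponding coefficient $Y$ satisfies
\begin{equation}\label{eq:sign}
Yv^{FB}=(1-\rho)(b-\bar Rv^{FB})=(1-\rho)\frac{\beta(b-\bar R\alpha)}{\beta+\bar R}.
\end{equation}
Variance is therefore penalized exactly when $b<\bar R\alpha$.

\subsection{What monotonicity changes}

This subsection is only a heuristic. Suppose the contract is a smooth functional of the path, and let $Z_t$ and $Y_t$ be the first two derivatives of the agent's continuation certainty equivalent with respect to current output. Then $dZ_t=Y_t\,dX_t$ up to a term of finite variation, so an incentive $Y\neq0$ forces $Z$ to move. If the contract is monotone, a gain today is worth at least as much as the same gain tomorrow. So $Z$ is a supermartingale under the agent's risk-adjusted measure, which means that
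$$dZ_t=Y_tv_t\,dB_t+R_AZ_tY_tv_t^2\,dt-dA_t$$
with $A$ nondecreasing. A penalty $Y<0$ makes $Z$ drift down, and the principal has no way to push it back up. A reward $Y>0$ makes $Z$ drift up, and she can offset this with $A$. A high-water mark does just that.

\section{The General Model}

Fix $b,\alpha\in\R^d$ and $\beta_1,\dots,\beta_d>0$, and let $k(v):=\frac12\sum_i\beta_i(v_i-\alpha_i)^2$. A \emph{control} $(\P,B,v)$ consists of a filtered probability space satisfying the usual conditions with $\mathcal F_0$ trivial, a $d$-dimensional Brownian motion $B$ for that filtration, and a predictable $\R^d$-valued process $v$. As in CPT, we require $\E\exp(q\int_0^T|v_t|^2dt)<\infty$ for all $q>0$. We do not require $v\ne0$. The output and the cumulative cost are
$$X_t:=\int_0^tv_s\cdot(b\,ds+dB_s),\qquad K_t:=\int_0^tk(v_s)\,ds.$$

\begin{Definition}
A \emph{contract} is a real Borel function $\xi$ of a continuous path on $[0,T]$ starting at $0$. It is \emph{monotone} if $\xi(x)\le\xi(x')$ whenever $x_t\le x'_t$ for all $t$. A \emph{best response} to $\xi$ is a control that maximizes the agent's certainty equivalent
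$$y:=-\frac1{R_A}\log\E\big[e^{-R_A(\xi(X)-K_T)}\big].$$
We denote by $\Vm(T)$ the supremum of $-\frac1{R_P}\log\E\big[e^{-R_P(X_T-\xi(X))}\big]$ over all monotone contracts and all their best responses with $y\ge0$.
\end{Definition}

A different reservation level would only shift all values by a constant. We now recall the benchmarks, following Section 5 of CPT. Let
\begin{align*}
g(z,\gamma,v)&:=z\,b\cdot v-k(v)+\tfrac12\gamma|v|^2, & G(z,\gamma)&:=\sup_{v}g(z,\gamma,v),\\
F(v)&:=b\cdot v-k(v)-\tfrac12\bar R|v|^2, & \Phi(z,v)&:=F(v)-\tfrac12R(z-\rho)^2|v|^2.
\end{align*}
Note that $\bar R+R(z-\rho)^2=R_Az^2+R_P(1-z)^2$. Consider the contract
\begin{equation}\label{eq:cpt}
\xi=\int_0^TZ_t\,dX_t+\frac12\int_0^T(\Gamma_t+R_AZ_t^2)\,d\langle X\rangle_t-\int_0^TG(Z_t,\Gamma_t)\,dt,
\end{equation}
where $Z$, $\Gamma$ and $G(Z,\Gamma)$ are bounded predictable functionals of the output. Writing $\mathcal E$ for the stochastic exponential, we have for every control
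$$e^{-R_A(\xi-K_T)}=\mathcal E\Big(-R_A\int Zv\cdot dB\Big)_T\exp\Big(R_A\int_0^T\big(G(Z,\Gamma)-g(Z,\Gamma,v)\big)dt\Big).$$
By Novikov's criterion, a control for which $v$ maximizes $g(Z,\Gamma,\cdot)$ is a best response, with $y=0$. For such a control,
\begin{equation}\label{eq:principal}
e^{-R_P(X_T-\xi)}=\mathcal E\Big(-R_P\int(1-Z)v\cdot dB\Big)_T\exp\Big(-R_P\int_0^T\Phi(Z_t,v_t)\,dt\Big).
\end{equation}
For $\gamma<\min_i\beta_i$, the maximizer of $g(z,\gamma,\cdot)$ is $v(z,\gamma)$, with coordinates $(\alpha_i\beta_i+zb_i)/(\beta_i-\gamma)$. Linear contracts correspond to
$$v^L(z):=v(z,-R_Az^2),\qquad \Phi^L(z):=\Phi(z,v^L(z)).$$
The values per unit of time of linear contracts, of CPT contracts and of the first best are
\begin{gather*}
\lin:=\max_{z\ge0}\Phi^L(z),\qquad \lfb:=\max_v F(v),\\
\lqv:=\sup\big\{\Phi(z,v):\ z,\gamma\in\R,\ v\text{ maximizes }g(z,\gamma,\cdot)\big\},
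\end{gather*}
and $\lin\le\lqv\le\lfb$. The position $v^L(1)$ maximizes $\Phi(1,\cdot)$. Therefore
\begin{equation}\label{eq:large}
\Phi(z,v)\le\Phi^L(1)\le\lin\quad\text{for all }z\ge1\text{ and }v\in\R^d.
\end{equation}
In particular, $\lin$ is attained in $[0,1]$, and $-k(0)\le\lin$.

\section{Second Best with Monotone Contracts}

\subsection{Main results}

\begin{Theorem}\label{th:gap}
If $\lin<\lqv$, there are $\delta>0$ and $C<\infty$ such that $\Vm(T)\le(\lqv-\delta)T+C$ for all $T>0$.
\end{Theorem}

The next theorem determines the loss exactly, up to a bounded term.

\begin{Theorem}\label{th:lin}
The bounds
\begin{equation}\label{eq:main}
\lin T\le\Vm(T)\le\lin T+C\qquad\text{for all }T>0
\end{equation}
hold in the following two cases.
\begin{itemize}
\item[(i)] Let $d=1$ and $0\le b<\bar R\alpha$. Then \eqref{eq:main} holds for some $C<\infty$, whereas $\lqv=\lfb>\lin$.
\item[(ii)] Let $d$, $(\beta_i)$, $R_A$ and $R_P$ be arbitrary. There are $c>0$ and $C<\infty$, depending only on these data, such that \eqref{eq:main} holds whenever $\alpha\neq0$ and $|b|\le c|\alpha|$, whereas $\lqv\ge\lin+c|\alpha|^2$.
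\end{itemize}
\end{Theorem}

Figure 2 of CPT varies one coordinate of $\alpha$, with the other parameters fixed. Part (ii) covers all large enough values of that coordinate. It shows that monotone contracts recover at most the fraction $C/(c|\alpha|^2T)$ of the gain from quadratic variation.

The loss can also be almost the entire surplus, on a fixed horizon.

\begin{Theorem}\label{th:ratio}
Let $\alpha=0$, $b\ne0$ and $\beta_1=\dots=\beta_d=\beta$. Then
$$\lqv=\lfb=\frac{|b|^2}{2(\beta+\bar R)}\ge\frac{|b|^2}{2(\beta+R_P)},\qquad\text{while}\qquad \Vm(T)\le\frac{2|b|^2T+\pi}{\sqrt{\beta R_A}}\quad\text{for all }T>0.$$
As $R_A\to\infty$ with the other parameters fixed, $\lin\ge|b|^2/(2\sqrt{\beta R_A})-O(1/R_A)$. Hence $\Vm(T)/(\lqv T)$ is of exact order $R_A^{-1/2}$.
\end{Theorem}

\subsection{The agent's problem}

Let $\K$ be the closed set of triples $(z,v,\eta)\in[0,\infty)\times\R^d\times\R^d$ such that
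\begin{equation}\label{eq:K}
\eta=\nabla k(v)-zb+R_Az^2v\qquad\text{and}\qquad z\,b\cdot v-k(v)=\max_{|w|=|v|}\{z\,b\cdot w-k(w)\}.
\end{equation}
On $\K$, we have $\eta=0$ if and only if $v=v^L(z)$. The next lemma is the classical trust region argument, see Mor\'e and Sorensen (1983).

\begin{Lemma}\label{lem:sphere}
If $(z,v,\eta)\in\K$ and $v\ne0$, then $\eta=(\gamma+R_Az^2)v$ for some $\gamma\le\min_i\beta_i$, and $v$ maximizes $g(z,\gamma,\cdot)$. Consequently, $\Phi\le\lqv$ on $\K$.
\end{Lemma}

\begin{proof}
There is a Lagrange multiplier $\gamma$ with $\nabla k(v)-zb=\gamma v$. Then
$$g(z,\gamma,w)-g(z,\gamma,v)=-\tfrac12\textstyle\sum_i(\beta_i-\gamma)(w_i-v_i)^2,$$
and this is nonpositive when $|w|=|v|$. Every vector not orthogonal to $v$ is a multiple of such a difference $w-v$. Hence $\gamma\le\min_i\beta_i$, and $v$ is a global maximizer. For the last claim, note also that $\Phi(z,0)=-k(0)\le\lin$.
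\end{proof}

The following proposition is the rigorous form of Section 2.2. It is proved in the Appendix. Below, ``a.e.'' refers to $dt\otimes d\P$.

\begin{Proposition}\label{prop:structure}
Let $\xi$ be monotone, and let $(\P,B,v)$ be a best response with finite certainty equivalent $y$. There is a c\`adl\`ag adapted process $Z$, with values in $[0,\infty]$ and $Z_T=0$, such that the following holds for $\tau_j:=\inf\{t:Z_t\le j\}$ and $\tau:=\lim_{j\to\infty}\tau_j$.
\begin{itemize}
\item[(i)] We have $v=0$ a.e. on $[0,\tau)$. With $\zeta:=Zv$ after $\tau$ and $\zeta:=0$ up to $\tau$,
$$\xi(X)=y+K_T+\int_0^T\zeta_t\cdot dB_t+\frac{R_A}2\int_0^T|\zeta_t|^2dt.$$
\item[(ii)] On each $[\tau_j,T]$, the process $Z$ is a finite semimartingale with
\begin{equation}\label{eq:dZ}
dZ_t=\eta_t\cdot(dB_t+R_AZ_tv_t\,dt)+dN_t-dA_t,
\end{equation}
where $N$ is a local martingale with $[N,B]=0$, the process $A$ is nondecreasing, and $(Z,v,\eta)\in\K$ a.e.
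\end{itemize}
\end{Proposition}

\subsection{The principal's problem}

Call $\psi:[0,\infty)\to\R$ a \emph{test function} if it is bounded, Lipschitz, concave and nondecreasing, and is $C^2$ outside a finite set. Where $\psi$ is $C^2$, define
\begin{equation}\label{eq:L}
L_\psi(z,v,\eta):=\Phi(z,v)+R(z-\rho)\psi'(z)\,v\cdot\eta+\tfrac12\big(\psi''(z)-R_P\psi'(z)^2\big)|\eta|^2.
\end{equation}

\begin{Proposition}\label{prop:verif}
Let $\psi$ be a test function and $\lambda\ge\lin$. If $L_\psi\le\lambda$ at every point of $\K$ where it is defined, then
$$\Vm(T)\le\lambda T+\sup\psi-\psi(0)\qquad\text{for all }T>0.$$
\end{Proposition}

\begin{proof}
Take a monotone contract and a best response with $y\ge0$. By Proposition \ref{prop:structure}, $X_T-\xi(X)=\Pi_T-y$, where
$$\Pi_t:=\int_0^t\Big(b\cdot v-k(v)-\frac{R_A}2|\zeta|^2\Big)ds+\int_0^t(v-\zeta)\cdot dB.$$
We may assume that $\E[e^{-R_P\Pi_T}]<\infty$, since otherwise the principal's value is $-\infty$.

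We first check uniform integrability. For small $q>0$, the drift of $\Pi$ plus $\frac q2|v-\zeta|^2$ is bounded above by a constant $C_0\ge0$. So $e^{q(\Pi_t-C_0t)}$ is a supermartingale. For a stopping time $\sigma\le T$, Jensen's inequality for $x\mapsto x^{-R_P/q}$ then gives $\E[e^{-R_P(\Pi_T-\Pi_\sigma)}|\mathcal F_\sigma]\ge e^{-R_PC_0T}$. Equivalently,
$$e^{-R_P\Pi_\sigma}\le e^{R_PC_0T}\,\E\big[e^{-R_P\Pi_T}\big|\mathcal F_\sigma\big].$$
As $\psi$ is bounded, the process $U_t:=\exp\big(-R_P(\Pi_t+\psi(Z_t)-\lambda t)\big)$ is of class (D) on $[\tau_j,T]$.

Next, the function $h:=e^{-R_P\psi}$ is convex and nonincreasing. By the Meyer--It\^o and occupation time formulas (Protter (2005), Section IV.7), on $[\tau_j,T]$,
$$dh(Z_t)=h'(Z_{t-})\,dZ_t+\tfrac12h''(Z_t)|\eta_t|^2dt+dA'_t$$
with $A'$ nondecreasing. Here $h''$ is set to $0$ on the finite exceptional set, in which we include $0$. When $Z$ lies in that set, the occupation time formula gives $\eta=0$ a.e., and we read $L_\psi$ as $\Phi^L(Z)\le\lambda$. Using \eqref{eq:dZ}, the identity $R_Az-R_P(1-z)=R(z-\rho)$, and $h'\le0$, we obtain
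$$dU_t=R_PU_t\big(\lambda-L_\psi(Z_t,v_t,\eta_t)\big)dt+d(\text{local martingale})+d(\text{nondecreasing process}).$$
So $U$ is a local submartingale of class (D) on $[\tau_j,T]$, and $\E[U_T]\ge\E[U_{\tau_j}]$. Let $j\to\infty$. Since $\Pi_\tau=-k(0)\tau\le\lambda\tau$, Fatou's lemma yields
$$e^{R_P(\lambda T-\psi(0))}\,\E\big[e^{-R_P\Pi_T}\big]\ge e^{-R_P\sup\psi}.$$
This is the claim.
\end{proof}

All our test functions are constant on $[1,\infty)$. There $L_\psi\le\lin$ by \eqref{eq:large}, so only $z\le1$ needs to be checked. We will also use another form of \eqref{eq:L}. If $\psi'=1/u$ and $f:=\eta/u(z)$, completing the square gives
\begin{equation}\label{eq:Lu}
L_\psi=F(v)-\tfrac12R\,|(z-\rho)v-f|^2-\tfrac12\big(u'(z)-R_A\big)|f|^2.
\end{equation}

\begin{proof}[\bf Proof of Theorem \ref{th:gap}]
Let $\delta_0:=(\lqv-\lin)/2$, and let $\K_*$ be the set of points of $\K$ with $z\le1$ and $\Phi\ge\lqv-\delta_0$. This set is compact, and $\eta\ne0$ on it. Hence there is $M>0$ with $R(z-\rho)v\cdot\eta-\frac12M|\eta|^2\le-1$ on $\K_*$. Take $\psi'(z)=\eps e^{-Mz}$ for $z<1$. Then $L_\psi\le\lqv-\eps e^{-M}$ on $\K_*$, by Lemma \ref{lem:sphere}.

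At the other points of $\K$ with $z\le1$, the difference $\lqv-\Phi$ is at least $\delta_0$ and grows quadratically in $v$, while $\eta$ grows linearly. So $R|v||\eta|\le C_1(\lqv-\Phi)$ there, for some constant $C_1$. For $\eps\le1/(2C_1)$ we get $L_\psi\le\Phi+\eps R|v||\eta|\le\lqv-\delta_0/2$. Proposition \ref{prop:verif} concludes the proof.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th:lin}(i)]
The lower bound in \eqref{eq:main} holds because linear contracts are monotone. Section 2.1 gives $\lqv=\lfb$. The equality $\lin=\lfb$ would require $v^L(\rho)=v^{FB}$, which \eqref{eq:sign} excludes. For the upper bound, we build $p:=\psi'$ from three pieces, so that $L_\psi\le\lin$ on $\K$.

Let $a:=\beta+R_Az^2$ and $s:=R(z-\rho)$. On $\K$ we have $v=v^L(z)+\eta/a$, with $v^L(z)=(\alpha\beta+zb)/a>0$. Moreover,
$$\partial_v\Phi(z,v^L(z))=-\frac{(1-z)n(z)}{a},\qquad n(z):=R_P(1-z)(\alpha\beta+zb)-ab.$$
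Expanding \eqref{eq:L} in $\eta$, we find for $z>\rho$
\begin{equation}\label{eq:expand}
L_\psi=\Phi^L(z)+s\,v^L(z)\big(p-p_0\big)\eta+\frac{aJ'-R_PJ^2}{2a^2}\,\eta^2,
\end{equation}
where
$$p_0(z):=\frac{(1-z)n(z)}{a\,s\,(\alpha\beta+zb)},\qquad J:=ap+1-z.$$
We have $n(\rho)=\beta(\bar R\alpha-b)>0$ and $n(1)\le0$. Also $n'(z)=R_Pb-R_P\alpha\beta-2Rzb<0$ for $z\ge\rho$. So $n$ has a unique zero $z_1\in(\rho,1]$, and $p_0$ decreases from $+\infty$ to $0$ on $(\rho,z_1]$.

\emph{Right piece.} For $z>z_1$, take $p=0$. Since $v^L(z_1)$ maximizes $\Phi(z_1,\cdot)$, we have $L_\psi=\Phi(z,v)\le\Phi(z_1,v)\le\Phi^L(z_1)\le\lin$.

\emph{Middle piece.} On any subinterval of $(\rho,z_1)$, the choice $p=p_0$ gives
$$J=\frac{\beta}{R}\cdot\frac{1-z}{\alpha\beta+zb}\cdot\Big(R_A\alpha+\frac{\bar R\alpha-b}{z-\rho}\Big).$$
Both nonconstant factors are positive and decreasing. Hence $J'\le0$, and $L_\psi\le\Phi^L(z)\le\lin$ by \eqref{eq:expand}.

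\emph{Left piece.} Take $p=1/u$, with $u:=R_Az+\eps$. Put $w:=(z-\rho)v-\eta/u$. By \eqref{eq:Lu},
$$L_\psi=\lfb-\tfrac12(\beta+\bar R)(v-v^{FB})^2-\tfrac12Rw^2.$$
As $\eta$ varies with $v=v^L(z)+\eta/a$, the pair $(v,w)$ runs over the line $a_\eps v+uw=\alpha\beta+zb$, where $a_\eps:=\beta+\bar Rz-\eps(z-\rho)$. The maximum of $L_\psi$ on this line is
$$\Lambda_\eps(z):=\lfb-\frac12\,\frac{(a_\eps v^{FB}-\alpha\beta-zb)^2}{a_\eps^2/(\beta+\bar R)+u^2/R}.$$
For $\eps=0$, the numerator is $(1-z)^2(b-\bar Rv^{FB})^2$, with $b\neq\bar Rv^{FB}$, and the denominator is positive and increasing. So $\Lambda_0'>0$ on $[0,1)$.

Fix $\bar z\in(\rho,z_1)$ with $p_0(\bar z)<1/(R_A+1)$. Then fix $\eps\in(0,1]$ so small that $\Lambda_\eps$ is increasing on $[0,\bar z]$. By continuity, there is $z_2\in(\rho,\bar z)$ with $p_0(z_2)=1/u(z_2)$. At $z_2$, the left piece makes $L_\psi$ a concave quadratic in $\eta$ with no linear term, by \eqref{eq:expand}. So $\Lambda_\eps(z_2)=\Phi^L(z_2)$, and $L_\psi\le\Lambda_\eps(z_2)\le\lin$ for $z\le z_2$.

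Finally, let $\psi'$ equal $1/u$ on $[0,z_2]$, $p_0$ on $[z_2,z_1]$, and $0$ afterwards. This function is bounded, nonnegative and nonincreasing, so $\psi$ is a test function. Proposition \ref{prop:verif} gives \eqref{eq:main}.
\end{proof}

Part (ii) is proved in the Appendix.

\begin{proof}[\bf Proof of Theorem \ref{th:ratio}]
The pair $z=\rho$, $\gamma=\beta-\rho(\beta+\bar R)$ induces $v=b/(\beta+\bar R)$, which maximizes $F$. So $\lqv=\lfb$. The lower bound on $\lin$ follows by evaluating $\Phi^L$ at $z=\sqrt{\beta/R_A}$, where $v^L=b/(2\sqrt{\beta R_A})$.

For the upper bound, let $a:=\beta+R_Az^2$ and $p:=\psi'$. We can write
$$L_\psi=b\cdot v-\tfrac12a|v|^2+R_Azp\,v\cdot\eta+\tfrac12p'|\eta|^2-\tfrac12R_P|(1-z)v+p\eta|^2.$$
Drop the last term and substitute $v=(zb+\eta)/a$. With $P:=ap$, this gives
$$aL_\psi\le\big(z-\tfrac12z^2\big)|b|^2+(1-z+R_Az^2p)\,b\cdot\eta-\tfrac12(1-P')|\eta|^2.$$
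Set $x:=z\sqrt{R_A/\beta}$, so that $a=\beta(1+x^2)$, and choose $P=4/(1+x)$ for $z<1$. Then $p$ is decreasing. Maximizing over $\eta$, we obtain for $z<1$
$$L_\psi\le\frac{|b|^2}{a}\Big(z+\frac{(1+R_Az^2p)^2}{2|P'|}\Big)
=\frac{|b|^2}{\sqrt{\beta R_A}}\bigg(\frac{x}{1+x^2}+\frac18\Big(\frac{1+x}{\sqrt{1+x^2}}+\frac{4x^2}{(1+x^2)^{3/2}}\Big)^2\bigg).$$
The inner bracket is at most $\sqrt2+8/(3\sqrt3)<3$. So $L_\psi\le\lambda:=2|b|^2/\sqrt{\beta R_A}$. The case $\eta=0$ shows that $\lambda\ge\lin$. Finally,
$$\sup\psi-\psi(0)\le\frac4{\sqrt{\beta R_A}}\int_0^\infty\frac{dx}{(1+x)(1+x^2)}=\frac\pi{\sqrt{\beta R_A}},$$
and Proposition \ref{prop:verif} applies.
\end{proof}

\begin{Remark}\label{rem:reserve}
The same upper bounds hold for \emph{all} Borel contracts if the agent can hide gains. Precisely, suppose that he also chooses a continuous adapted report $\hat X\le X$ with $\hat X_0=0$, and is paid $\xi(\hat X)$. Suppose that he cannot consume the hidden part, and that the principal receives at most $X_T-\xi(\hat X)$. Our proofs use monotonicity only to obtain inequality \eqref{eq:dev} below. In this variant, \eqref{eq:dev} holds because a deviating agent can keep the same report.
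\end{Remark}

\section{High-Water Marks}

We now show that \eqref{eq:main} does not hold for all parameters. The condition below says that, at the best linear contract, the agent bears more than his first best share of risk, and a small reward for variance would help.

\begin{Theorem}\label{th:hwm}
Suppose that $\Phi^L$ attains its maximum over $[0,\infty)$ at some $z_0>\rho$, and that
\begin{equation}\label{eq:H}
\partial_\gamma\Phi\big(z_0,v(z_0,\gamma)\big)>0\quad\text{at }\gamma=-R_Az_0^2.
\end{equation}
Then there are $\delta>0$ and $h\in\R$ such that, for every $T>0$, some monotone contract depending only on $X_T$ and $\max_{t\le T}(X_t-ht)$ gives the principal at least $(\lin+\delta)T$. The assumptions hold if $\alpha=0$, $b\ne0$ and $\min_i\beta_i>\rho\bar R$.
\end{Theorem}

\begin{proof}
\emph{The contract.} Let $v_0:=v^L(z_0)$, which is nonzero by \eqref{eq:H}. Set
$$G_0:=G(z_0,-R_Az_0^2),\qquad \kappa:=R(z_0-\rho)>0,\qquad h:=b\cdot v_0-R_Az_0|v_0|^2+\tfrac12\kappa|v_0|^2.$$
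We have $G_z=b\cdot v(z,\gamma)$ and $G_\gamma=\frac12|v(z,\gamma)|^2$. By the implicit function theorem, there is a smooth function $Y$ near $z_0$ with
$$G\big(z,Y(z)-R_Az^2\big)=G_0+h(z-z_0),\qquad Y(z_0)=0,\qquad Y'(z_0)=\kappa.$$
For small $\eps>0$, let $\hat z$ solve $\hat z'=-Y(\hat z)$ on $[0,\infty)$, with $\hat z(0)=z_0+\eps$. It decreases and stays above $z_0$. Define the high-water mark $M_t:=\max_{s\le t}(X_s-hs)$, the drawdown $D_t:=M_t-X_t+ht$, and
$$\xi:=(z_0+\eps)M_T-\int_0^{D_T}\hat z(x)\,dx-(G_0-hz_0)T.$$
Its partial derivatives in $M_T$ and $X_T$ are $z_0+\eps-\hat z(D_T)\ge0$ and $\hat z(D_T)>0$. So $\xi$ is monotone.

Since $M$ increases only when $D=0$, It\^o's formula shows that $\xi$ has the form \eqref{eq:cpt}, with $Z=\hat z(D)$ and $\Gamma=Y(Z)-R_AZ^2$. The feedback $v=v(Z,\Gamma)$ is a bounded Lipschitz function of $D$. It therefore defines a control, which is a best response with $y=0$.

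\emph{Its value.} The function $z\mapsto\Phi\big(z,v(z,Y(z)-R_Az^2)\big)$ equals $\lin$ at $z_0$. Its derivative there is positive, by \eqref{eq:H} and $(\Phi^L)'(z_0)=0$. So, for small $\eps$, we have $\Phi(Z_t,v_t)=\lin+\phi(D_t)$ with $\phi$ continuous and strictly positive. By \eqref{eq:principal} and Girsanov's theorem,
$$\E\big[e^{-R_P(X_T-\xi)}\big]=e^{-R_P\lin T}\,\hat\E\Big[e^{-R_P\int_0^T\phi(D_t)dt}\Big].$$
Under the new measure, $D$ is a diffusion reflected at $0$. Uniformly in $D$, its variance rate is $|v_0|^2+O(\eps)$ and its drift is
$$h-b\cdot v+R_P(1-Z)|v|^2=-\tfrac12\kappa|v_0|^2+O(\eps).$$
Let $\mathcal L$ be its generator, and let $w_0(x):=\cosh(\kappa x/2)$. For small $\eps$, there are $c_1,x_1>0$ with $\mathcal Lw_0\le-c_1w_0$ on $[x_1,\infty)$. On $[0,x_1]$, the function $\mathcal Lw_0$ is bounded and $\phi$ is bounded away from $0$. Hence, for a small $c_2>0$, the function $w:=1+c_2w_0$ satisfies $\mathcal Lw-R_P\phi w\le-R_P\delta w$ on $[0,\infty)$ for some $\delta>0$.

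As $w'(0)=0$, the process $w(D_t)\exp\big(-R_P\int_0^t(\phi(D_s)-\delta)ds\big)$ is a supermartingale under the new measure. Since $w\ge w(0)$, the last expectation is at most $e^{-R_P\delta T}$, as required.

\emph{The sufficient condition.} Let $\alpha=0$, so that $v_i^L(z)=zb_i/(\beta_i+R_Az^2)$. Suppose that $\beta_i>\rho\bar R=R_A\rho^2$ for all $i$. Then $z/(\beta_i+R_Az^2)$ has a positive derivative on $[0,\rho]$ and stays below $1/(\beta_i+\bar R)$ there. So $F(v^L(z))$ has a positive derivative on $[0,\rho]$. It follows that $\Phi^L\le\Phi^L(\rho)$ on $[0,\rho]$ and $(\Phi^L)'(\rho)>0$. Also $(\Phi^L)'(1)=-R_A|v^L(1)|^2<0$. With \eqref{eq:large}, every maximizer $z_0$ lies in $(\rho,1)$. The derivative in \eqref{eq:H} then equals
\[
z_0(1-z_0)\sum_i\frac{b_i^2\big(\beta_i+Rz_0(z_0-\rho)\big)}{(\beta_i+R_Az_0^2)^3}>0.\qedhere
\]
\end{proof}

\section{Conclusions}

In the quadratic CARA model, the gain that CPT obtain from quadratic variation cannot be reproduced, over long horizons, by any pay that is nondecreasing in the track record. When the agent's task is mainly to reduce an inherited exposure, monotone pay adds at most a constant to the value of a linear contract. When he must be encouraged to take risk, a high-water mark can recover part of the gain, although Theorem \ref{th:ratio} shows that this part may be arbitrarily small. By Remark \ref{rem:reserve}, the same limits apply to every contract if the agent can hide gains.

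We have not determined the long-run value of monotone contracts when variance should be rewarded, and we do not know whether Proposition \ref{prop:verif} is sharp in that case. Our deviations use changes of measure, so the upper bounds are proved for the weak formulation only. Contractible risk factors are also left for future work.

\section{Appendix}

\noindent{\bf Proof of Proposition \ref{prop:structure}.}
Let $m_T:=e^{-R_A(\xi(X)-K_T-y)}$ and $m_t:=\E[m_T|\mathcal F_t]$, so that $m_0=1$. Let $(\P',B',v')$ be a control on the same filtered space, with $\P'$ equivalent to $\P$, whose output satisfies $X'\ge X$. Then $\xi(X')\ge\xi(X)$, and optimality gives
\begin{equation}\label{eq:dev}
\E^{\P'}\Big[m_T\exp\Big(R_A\int_0^T\big(k(v')-k(v)\big)dt\Big)\Big]\ge1.
\end{equation}
In every deviation below, $d\P'/d\P$ is square integrable and $|v'|\le|v|+\text{const}$. So the exponential moment condition is preserved.

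Steps 1 and 2 use only deviations with $X'=X$. They give conditions familiar from the contractible volatility problem of Chiusolo and Hubert (2024). Monotonicity enters in Step 3.

\vspace{0.5em}
\noindent{\bf Step 1: Representation of $m$.}
We follow the duality argument of Jacod and Yor (1977). Let $\ell$ be a martingale with $\ell_0=0$, $|\ell|\le1/2$ and $[\ell,B]=0$. Then $B$ remains a Brownian motion under $(1\pm\ell_T)\P$, and \eqref{eq:dev} gives $\E[m_T\ell_T]=0$. By scaling, this holds for every bounded such $\ell$.

Let $\sigma$ be a stopping time with $m^\sigma\in H^1$. Suppose that $m^\sigma-1$ is not in the closed subspace of $H^1$ formed by the stochastic integrals with respect to $B$. By the $H^1$--BMO duality, there is then a BMO martingale $\ell$ with $\ell_0=0$, $[\ell,B]=0$ and $\E[m,\ell]_\sigma\ne0$. But $\ell$ is locally bounded. Along a localizing sequence $(\sigma_n)$ we have $\E[m,\ell]_{\sigma\wedge\sigma_n}=\E[m_T\ell_{\sigma\wedge\sigma_n}]=0$. Fefferman's inequality allows us to let $n\to\infty$, which gives a contradiction.

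As $m$ is positive and locally in $H^1$, we conclude that $m=\mathcal E(-R_A\int\zeta\cdot dB)$ for a predictable process $\zeta$. This is the formula for $\xi(X)$ in (i), once $\zeta$ is identified.

Let $\Q:=m_T\P$, and let $W:=B+R_A\int\zeta\,dt$, which is a $\Q$-Brownian motion. Suppose that $\P'=\mathcal E(\int\theta\cdot dB)_T\,\P$ with $\theta$ bounded and predictable. Then \eqref{eq:dev} becomes
\begin{equation}\label{eq:dev2}
\E^\Q\Big[\mathcal E\Big(\int\theta\cdot dW\Big)_T\exp\Big(-R_A\int_0^T\big(\theta\cdot\zeta-k(v')+k(v)\big)dt\Big)\Big]\ge1.
\end{equation}
We will use the predictable sets $\Omega_n:=\{|v|+|\zeta|\le n\}$ and $\Omega_n':=\Omega_n\cap\{|v|\ge1/n\}$.

\vspace{0.5em}
\noindent{\bf Step 2: Deviations that preserve the output.}
Let $\theta$ be the component of $\zeta$ orthogonal to $v$, multiplied by $\mathbf 1_{\Omega_n}$. Take $v'=v$ and $B'=B-\int\theta\,dt$. Then $X'=X$ and $\theta\cdot\zeta=|\theta|^2$, so \eqref{eq:dev2} forces $\theta=0$ a.e. Hence $\zeta=\bar Zv$ a.e., for a real predictable process $\bar Z$.

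Next, fix a unit vector $e$. Let $E$ be the part of $\Omega_n'$ on which
$$\bar Z\,b\cdot(|v|e-v)-k(|v|e)+k(v)>0.$$
Set $v':=|v|e$ on $E$ and $v':=v$ elsewhere. Let $O$ be the reflection exchanging $v$ and $v'$ on $E$, and the identity elsewhere. Take
$$\theta:=\mathbf 1_E\,\frac{b\cdot(v'-v)}{|v|^2}\,v,\qquad B':=\int O\,(dB-\theta\,dt).$$
Then $B'$ is a $\P'$-Brownian motion, $X'=X$, and $\theta\cdot\zeta=\bar Z\,b\cdot(v'-v)$. By \eqref{eq:dev2}, the set $E$ is null. Let $e$ range over a countable dense set and let $n\to\infty$. We find that $(\bar Z,v)$ satisfies the second condition in \eqref{eq:K} a.e.

\vspace{0.5em}
\noindent{\bf Step 3: Deviations that raise the output.}
Let $\delta$ and $r$ be bounded predictable processes, with values in $\R^d$ and $\R$, that vanish outside $\Omega_n$ and $\Omega_n'$ respectively. Suppose that
$$S_t:=\int_0^t\delta\cdot(b\,ds+dB)-\int_0^tr\,ds\ge0\qquad\text{for all }t.$$
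One can think of $S$ as a reserve, invested in the position $\delta$ and released at the rate $r$. We claim that
\begin{equation}\label{eq:foc}
\E^\Q\int_0^T\big(\bar Zr-\nabla k(v)\cdot\delta\big)dt\le0.
\end{equation}
For small $\eps>0$, take
$$v':=v+\eps\delta,\qquad \theta:=\eps r\,\frac{v'}{|v'|^2}\,\mathbf 1_{\Omega_n'},\qquad B':=B-\int\theta\,dt.$$
Then $X'=X+\eps S\ge X$. Uniformly in $(t,\omega)$, we have $\theta=O(\eps)$ and
$$\theta\cdot\zeta-k(v')+k(v)=\eps\big(\bar Zr-\nabla k(v)\cdot\delta\big)+O(\eps^2).$$
The stochastic exponential in \eqref{eq:dev2} has $\Q$-mean one and tends to $1$ in $L^1(\Q)$. Expanding \eqref{eq:dev2} to first order in $\eps$ gives \eqref{eq:foc}.

\vspace{0.5em}
\noindent{\bf Step 4: The value of one unit of reserve.}
Put $\mu:=b-R_A\zeta$, so that $b\,dt+dB=\mu\,dt+dW$. Let $\mathcal A_n$ be the set of predictable pairs $\nu=(c,p)$, with values in $\R\times\R^d$, such that $0\le c\le n\mathbf 1_{\Omega_n'}$ and $|p|\le n\mathbf 1_{\Omega_n}$. For $\nu\in\mathcal A_n$, define
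\begin{gather*}
H^\nu:=\mathcal E\Big(\int p\cdot(\mu\,dt+dW)-\int c\,dt\Big),\qquad q^\nu:=c\bar Z-p\cdot\nabla k(v),\\
f^\nu(z,\eta):=c(\bar Z-z)+p\cdot\big(\eta+z\mu-\nabla k(v)\big).
\end{gather*}
The process $q^\nu$ is bounded, and the suprema of $H^\nu$ and $1/H^\nu$ have all moments under $\Q$. The pointwise maximum of $f^\nu$ over $\mathcal A_n$ is
$$f_n(z,\eta):=n\mathbf 1_{\Omega_n'}(\bar Z-z)^++n\mathbf 1_{\Omega_n}\big|\eta+z\mu-\nabla k(v)\big|.$$
This generator is uniformly Lipschitz, and $f_n(0,0)$ is bounded. Hence the backward SDE
$$dZ^n_t=-f_n(Z^n_t,\eta^n_t)\,dt+\eta_t^n\cdot dW_t+dN^n_t,\qquad Z^n_T=0,$$
has a c\`adl\`ag square integrable solution under $\Q$, with $N^n$ a martingale orthogonal to $W$. See El Karoui, Peng and Quenez (1997), Section 5.1, for general filtrations.

By It\^o's formula, the process $H^\nu Z^n+\int H^\nu q^\nu dt$ has drift $H^\nu(f^\nu-f_n)(Z^n,\eta^n)$. It is thus a $\Q$-supermartingale for each $\nu\in\mathcal A_n$, and a martingale for a pointwise maximizer $\nu_n$. Therefore
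\begin{equation}\label{eq:Zn}
Z^n_t=\max_{\nu\in\mathcal A_n}\E^\Q\Big[\int_t^T\frac{H^\nu_s}{H^\nu_t}\,q^\nu_s\,ds\,\Big|\,\mathcal F_t\Big].
\end{equation}
As $0\in\mathcal A_n\subset\mathcal A_{n+1}$, the processes $Z^n$ form a nondecreasing sequence of nonnegative $\Q$-supermartingales.

We claim that
\begin{equation}\label{eq:bound}
Z^n\le\bar Z\quad\text{a.e. on }\{v\ne0\}.
\end{equation}
Let $\varphi\ge0$ be bounded and predictable, and vanish outside $\Omega'_l$ for some $l\ge n$. With $\nu=\nu_n=(c,p)$, set $S_t:=H^\nu_t\int_0^t(\varphi_s/H^\nu_s)\,ds\ge0$. Then
$$dS=Sp\cdot(b\,dt+dB)-(cS-\varphi)\,dt.$$
Apply \eqref{eq:foc} to $\delta=Sp$ and $r=cS-\varphi$, both set to zero once $S$ reaches a given level. Then let the level tend to infinity. Dominated convergence gives $\E^\Q\int_0^T(Sq^\nu-\varphi\bar Z)\,dt\le0$. By Fubini's theorem and \eqref{eq:Zn}, $\E^\Q\int_0^TSq^\nu dt=\E^\Q\int_0^T\varphi Z^ndt$. Since $\varphi$ is arbitrary, \eqref{eq:bound} follows.

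\vspace{0.5em}
\noindent{\bf Step 5: Passage to the limit.}
Let $Z:=\sup_nZ^n$. A nondecreasing limit of nonnegative c\`adl\`ag supermartingales is a.s. c\`adl\`ag with values in $[0,\infty]$, see Dellacherie and Meyer (1982), Theorem VI.18. Since $Z_T=0$, we have $\tau_j\le T$ and $Z_{\tau_j}\le j$. On $[0,\tau)$ we have $Z=\infty$, so $v=0$ a.e. there by \eqref{eq:bound}.

Fix $j$. For any $\nu\in\bigcup_n\mathcal A_n$, monotone convergence shows that
\begin{equation}\label{eq:super}
\frac1{H^\nu_{\tau_j}}\Big(H^\nu_tZ_t+\int_{\tau_j}^tH^\nu_sq^\nu_s\,ds\Big),\qquad t\in[\tau_j,T],
\end{equation}
is a $\Q$-supermartingale. For $\nu=0$, the Doob--Meyer and Kunita--Watanabe decompositions give
$$dZ=\eta\cdot dW+dN-dA\quad\text{on }[\tau_j,T],$$
with $A$ predictable and nondecreasing, and $N$ a $\Q$-local martingale such that $[N,W]=0$. Since $[N,m]=0$, the process $N$ is also a $\P$-local martingale.

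For general $\nu$, the predictable finite variation part of \eqref{eq:super} has increments
$$\frac{H^\nu}{H^\nu_{\tau_j}}\big(f^\nu(Z,\eta)\,dt-dA\big),$$
and these must be nonpositive. Choose $\nu\in\mathcal A_n$ to maximize $f^\nu(Z_-,\eta)$ after $\tau_j$. We find that $f_n(Z,\eta)\le\dot A$ a.e., where $\dot A<\infty$ is the density of the absolutely continuous part of $A$. This holds for every $n$. So, a.e. on $[\tau_j,T]$,
$$\eta=\nabla k(v)-Z\mu,\qquad\text{and}\qquad\bar Z\le Z\ \text{ where }v\ne0.$$
Together with \eqref{eq:bound}, this gives $Z=\bar Z$ where $v\ne0$. Hence $\zeta=Zv$ and $\eta=\nabla k(v)-Zb+R_AZ^2v$ a.e. after $\tau$. The second condition in \eqref{eq:K} was obtained in Step 2, and it is trivial where $v=0$. This proves (i) and (ii).\hfill$\Box$

\vspace{1em}
\noindent{\bf Proof of Theorem \ref{th:lin}(ii).}
Replacing $(b,\alpha)$ by $(tb,t\alpha)$, for $t>0$, maps a point $(z,v,\eta)$ of $\K$ to $(z,tv,t\eta)$. It multiplies $L_\psi$, $\lin$ and $\lqv$ by $t^2$, for the same $\psi$. We may therefore assume that $|\alpha|=1$. We first study $b=0$ with $\psi'(z)=1/(2R_Az)$, and then perturb this choice.

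\vspace{0.5em}
\noindent{\bf Step 1: Linear contracts for $b=0$.}
Here $\nabla F(v^L(z))=(R_Az^2-\bar R)v^L(z)$, and $v^L\cdot(v^L)'<0$ for $z>0$. As $R_A\rho^2<\bar R$, the function $F(v^L(z))$ has a positive derivative on $(0,\rho]$. Hence $(\Phi^L)'(\rho)>0$, and
\begin{equation}\label{eq:small}
\Phi^L(z)\le F(v^L(z))\le\Phi^L(\rho)<\lin\qquad\text{for }0\le z\le\rho.
\end{equation}
Also $(\Phi^L)'(1)=-R_A|v^L(1)|^2<0$, so $-k(0)\le\Phi^L(1)<\lin$. Thus all maximizers of $\Phi^L$ lie in $(\rho,1)$. By compactness of the unit sphere, they lie in the interior of one compact interval $I\subset(\rho,1)$ for all $\alpha$.

At a maximizer we have $z\ne\rho$ and $v^L(z)\ne0$. Therefore $\lin<\lfb=\Phi(\rho,v(\rho,-\bar R))$. By continuity and compactness, $\lqv-\lin$ is bounded away from zero for $|\alpha|=1$ and small $b$. This proves the claim about $\lqv$.

\vspace{0.5em}
\noindent{\bf Step 2: The inequality for $b=0$.}
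Let $z\in[0,1]$, and let $v,f\in\R^d$ be linearly dependent, with $(z,v,2R_Azf)\in\K$. Motivated by \eqref{eq:Lu}, set
$$L_0(z,v,f):=F(v)-\tfrac12R\,|(z-\rho)v-f|^2-\tfrac12R_A|f|^2.$$
We claim that $L_0\le\lin$, with equality only if $f=0$, $v=v^L(z)$ and $z$ maximizes $\Phi^L$.

If $v=0$, then $L_0\le-k(0)<\lin$. Otherwise, write $f=ev$ with $e\in\R$. Then $(\beta_i-\gamma)v_i=\alpha_i\beta_i$ with $\gamma:=-R_Az(z-2e)$, and $\gamma\le\min_i\beta_i$ by Lemma \ref{lem:sphere}.

If $\gamma\ge0$, then $|v|\ge|\alpha|$. So $L_0\le F(v)\le-\frac12\bar R|\alpha|^2=F(v^L(0))<\lin$, by \eqref{eq:small}.

If $\gamma<0$, then $z>0$, and we write $\gamma=-R_Ax^2$ with $x>0$. Thus $v=v^L(x)$. For $x\le\rho$, \eqref{eq:small} again gives $L_0<\lin$. For $x>\rho$, we use
$$z-e=\frac{z^2+x^2}{2z}\ge x$$
to obtain
$$L_0=F(v^L(x))-\tfrac12|v|^2\big(R(z-e-\rho)^2+R_Ae^2\big)\le\Phi^L(x)\le\lin.$$
Equality throughout requires that $e=0$, hence $z=x$, and that $x$ maximizes $\Phi^L$. The claim is proved.

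\vspace{0.5em}
\noindent{\bf Step 3: The test function.}
Fix a smooth function $\chi$ with values in $[0,1]$, compact support in $(\rho,1)$, and $\chi=1$ on $I$. For small $b$ and small $\eps>0$, define
$$\omega(z):=\frac{1}{R(z-\rho)|v^L(z)|^2}\sum_i\frac{b_i\,\partial_{v_i}\Phi(z,v^L(z))}{\beta_i+R_Az^2},\qquad u(z):=\frac{2R_Az}{1-\chi(z)\omega(z)}+\eps\big(1-\chi(z)\big).$$
The function $\omega$ is needed only on the support of $\chi$. As $(b,\eps)\to0$, we have $u\to2R_Az$ in $C^3([0,1])$, uniformly in $\alpha$. In particular, we may assume that $u'\ge\frac32R_A$. Let $\psi'=1/u$ on $[0,1)$ and $\psi'=0$ afterwards. As $u(0)=\eps$, this defines a test function with $\sup\psi-\psi(0)\le1/\eps$.

The correction $\omega$ has the following purpose. For $x>0$, let $\Lambda(z,x)$ be the value of $L_\psi$ at $v=v(z,-R_Ax^2)$ and $\eta=R_A(z^2-x^2)v$. By \eqref{eq:Lu},
$$\Lambda(z,x)=F(v)-\tfrac12|v|^2\big(R(z-e-\rho)^2+(u'(z)-R_A)e^2\big),\qquad e:=\frac{R_A(z^2-x^2)}{u(z)}.$$
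Hence $\Lambda(x,x)=\Phi^L(x)$, and for $x\in I$,
\begin{equation}\label{eq:crit}
\partial_z\Lambda(x,x)=R(x-\rho)|v^L(x)|^2\Big(\omega(x)-1+\frac{2R_Ax}{u(x)}\Big)=0.
\end{equation}
For $b=0$ and $u=2R_Az$, we have in addition
\begin{equation}\label{eq:conc}
\partial^2_{zz}\Lambda(x,x)=-|v^L(x)|^2\Big(\frac{R(x-\rho)}x+R_A\Big)<0\qquad\text{for }x\in I.
\end{equation}

\vspace{0.5em}
\noindent{\bf Step 4: Conclusion.}
We claim that there is $\eps>0$ such that $L_\psi\le\lin$ on $\K\cap\{z<1\}$ whenever $|\alpha|=1$ and $|b|\le\eps$. Proposition \ref{prop:verif} then gives \eqref{eq:main}, with $C=1/\eps$.

Suppose the claim is false. Then there are $\eps_n\to0$, data $|b^n|\le\eps_n$ and $|\alpha^n|=1$, and points $(z_n,v_n,\eta_n)$ of the corresponding sets $\K$ at which $L_{\psi_n}>\lin^n$. Put $f_n:=\eta_n/u_n(z_n)$. By Lemma \ref{lem:sphere}, $v_n$ and $f_n$ are linearly dependent. By \eqref{eq:Lu} and $u_n'\ge\frac32R_A$, they are bounded. Pass to a subsequence along which $(\alpha^n,z_n,v_n,f_n)$ converges to some $(\alpha,z,v,f)$.

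The conditions \eqref{eq:K} pass to the limit, and $\lin$ is continuous in the data. So the limit is as in Step 2, and $L_0(z,v,f)\ge\lin$. Therefore $f=0$, $v=v^L(z)\ne0$, and $z$ lies in the interior of $I$.

For large $n$, we can thus write $f_n=e_nv_n$ with $e_n\to0$. Define $x_n>0$ by $R_Ax_n^2=R_Az_n^2-u_n(z_n)e_n$. Then $x_n\to z$, and the value of $L_{\psi_n}$ at our point is $\Lambda_n(z_n,x_n)$. The functions $\Lambda_n$ converge in $C^2$ near $(z,z)$. By \eqref{eq:conc}, $\Lambda_n(\cdot,x_n)$ is concave on a fixed neighborhood of $z$ for large $n$. By \eqref{eq:crit}, it has a critical point at $x_n$. Hence
$$\Lambda_n(z_n,x_n)\le\Lambda_n(x_n,x_n)=\Phi^L_n(x_n)\le\lin^n,$$
which is a contradiction.\hfill$\Box$

\begin{thebibliography}{99}

\bibitem{BGS} Barron, D., Georgiadis, G., Swinkels, J. (2020). Optimal contracts with a risk-taking agent, {\sl Theoretical Economics}, 15:715--761.

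\bibitem{CH} Chiusolo, A., Hubert, E. (2024). A new approach to principal--agent problems with volatility control, arXiv:2407.09471.

\bibitem{CHPT} Chiusolo, A., Hubert, E., Possama\"i, D., Touzi, N. (2026). Forcing and duality-corrected contracts for volatility control, arXiv:2607.27039.

\bibitem{CKS} Cvitani\'c, J., Karatzas, I., Soner, H.M. (1998). Backward stochastic differential equations with constraints on the gains-process, {\sl Annals of Probability}, 26:1522--1551.

\bibitem{CPT17} Cvitani\'c, J., Possama\"i, D., Touzi, N. (2017). Moral hazard in dynamic risk management, {\sl Management Science}, 63:3328--3346. Section and figure numbers refer to arXiv:1406.5852.

\bibitem{CPT18} Cvitani\'c, J., Possama\"i, D., Touzi, N. (2018). Dynamic programming approach to principal--agent problems, {\sl Finance and Stochastics}, 22:1--37.

\bibitem{DM} Dellacherie, C., Meyer, P.-A. (1982). {\sl Probabilities and Potential B}, North-Holland.

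\bibitem{DS} Di Tella, S., Sannikov, Y. (2021). Optimal asset management contracts with hidden savings, {\sl Econometrica}, 89:1099--1139.

\bibitem{EGSS} Edmans, A., Gabaix, X., Sadzik, T., Sannikov, Y. (2012). Dynamic CEO compensation, {\sl Journal of Finance}, 67:1603--1647.

\bibitem{EPQ} El Karoui, N., Peng, S., Quenez, M.-C. (1997). Backward stochastic differential equations in finance, {\sl Mathematical Finance}, 7:1--71.

\bibitem{HS} Hellwig, M., Schmidt, K. (2002). Discrete-time approximations of the Holmstr\"om--Milgrom Brownian-motion model of intertemporal incentive provision, {\sl Econometrica}, 70:2225--2264.

\bibitem{HM} Holmstr\"om, B., Milgrom, P. (1987). Aggregation and linearity in the provision of intertemporal incentives, {\sl Econometrica}, 55:303--328.

\bibitem{Hu} Hubert, E. (2023). Continuous-time incentives in hierarchies, {\sl Finance and Stochastics}, 27:605--661.

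\bibitem{In} Innes, R. (1990). Limited liability and incentive contracting with ex-ante action choices, {\sl Journal of Economic Theory}, 52:45--67.

\bibitem{JY} Jacod, J., Yor, M. (1977). \'Etude des solutions extr\'emales et repr\'esentation int\'egrale des solutions pour certains probl\`emes de martingales, {\sl Z. Wahrscheinlichkeitstheorie verw. Gebiete}, 38:83--125.

\bibitem{MS} Mor\'e, J., Sorensen, D. (1983). Computing a trust region step, {\sl SIAM J. Sci. Stat. Comput.}, 4:553--572.

\bibitem{PW} Panageas, S., Westerfield, M. (2009). High-water marks: high risk appetites? Convex compensation, long horizons, and portfolio choice, {\sl Journal of Finance}, 64:1--36.

\bibitem{Pe} Peng, S. (1999). Monotonic limit theorem of BSDE and nonlinear decomposition theorem of Doob--Meyer's type, {\sl Probability Theory and Related Fields}, 113:473--499.

\bibitem{Pr} Protter, P. (2005). {\sl Stochastic Integration and Differential Equations}, second edition, Springer.

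\bibitem{Su} Sung, J. (1995). Linearity with project selection and controllable diffusion rate in continuous-time principal-agent problems, {\sl RAND Journal of Economics}, 26:720--743.

\end{thebibliography}
\end{document}
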